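# Thurstone or Bradley–Terry? Minimax Bounds with Topology Dependence under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Thurstone and Bradley–Terry–Luce (BTL) models predict nearly the same win probabilities, and the choice between them is usually considered harmless. We ask on which comparison graphs this is true. On every graph, not knowing which of the two models holds costs as much, up to constant factors, as letting an adversary perturb each compared pair by a similar amount. This holds for the difference between two scores at every sample size, and for the whole score vector in large samples. The governing quantities are not spectral. They are a flow cost that interpolates between distance and effective resistance, and the largest variance of a Lipschitz function on the graph. The flow cost also determines the Euclidean minimax risk at finite sample sizes, up to logarithmic factors. On lattices and hypercubes, the same win probabilities can be exactly Thurstone under one ranking and exactly BTL under nearly the opposite ranking. Maximum likelihood under the wrong model can lose a further factor of order $d^{4/3}$ in squared error, where $d$ is the number of items, and this exponent is sharp for evenly sampled graphs.

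## 1 Introduction

Pairwise comparisons are used to score players, products, student work and language models. The usual analysis gives each of $d$ items a score and passes the difference of two scores through a link function to obtain a win probability. The Gaussian link gives the model of Thurstone (1927), and the logistic link gives that of Bradley and Terry (1952). After a change of scale the two links agree to second order at the origin, and data rarely tell them apart (Stern, 1992).

Shah et al. (2016) treat both models in one minimax framework and bound the estimation error through the Laplacian spectrum of the comparison graph. They assume that the link is known. In discussing their crowdsourcing experiments, they note that misspecification may affect the choice of topology, and they leave this open. We start from a concrete question about their two models: *on which comparison graphs does it matter whether the data are Thurstone or BTL?*

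A small example shows why the graph matters. Place items along a path, with Thurstone scores that repeat the steps $+a,+a,-2a$. These scores return to their starting value every three steps. A BTL model reproduces every win probability on the path exactly, but its three steps do not sum to zero. Its scores therefore drift, and a long path turns a small disagreement between links into a large disagreement between scores. We show that this mechanism works on every graph, and that no other misspecification of the same size does much more damage.

### 1.1 Some earlier work

For a correctly specified model, the spectral bounds of Shah et al. (2016) were refined in terms of effective resistance by Hendrickx et al. (2019) and Chen (2023). Recent entrywise guarantees on general graphs are due to Yang and Ma (2026) and Han et al. (2026). All of these take the link as given.

Outside the parametric setting, Rajkumar and Agarwal (2014) give conditions on the win probabilities under which common algorithms rank correctly. Pananjady et al. (2020) show that permutation-based models cannot be estimated consistently on many fixed graphs. Agarwal et al. (2020) allow a fraction of the pairs to be corrupted arbitrarily. Our concern is a small error on every pair, and the factor by which the graph amplifies it.

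Our upper bounds use classical ideas. The estimator in Theorem 1 balances worst-case bias against variance, as in Donoho (1994), and the estimator in Theorem 2 comes from optimal recovery (Micchelli and Rivlin, 1977). For Gaussian observations, Juditsky and Nemirovski (2018) compute minimax risks over sets such as boxes by semidefinite programming, up to a logarithmic factor. The lower bounds in that theory draw on a full convex set of perturbations. The lower bounds in our Theorems 1 and 2 use only two fixed links. Theorem 3 gives an explicit formula in terms of the graph, and its proof adapts the region-growing argument of Leighton and Rao (1999).

### 1.2 Our contributions

We answer three questions.

- **How does the minimax error depend on the graph when the model is slightly wrong?**
  - We determine it up to numerical constants for each pair of items (Theorem 1) and for the whole vector in large samples (Theorem 2). For the whole vector at finite sample sizes, we determine it up to a factor $\log^3 d$ (Theorem 3). The upper bounds allow arbitrary misspecification, and the lower bounds use only two links or mixtures of them.
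- **Which topologies are safe?**
  - We give sharp rates for the graph families studied by Shah et al. (Section 4). The barbell is among the worst for sampling noise and among the best for misspecification. The hypercube is optimal for sampling noise, yet the two models can rank its items in nearly opposite orders (Proposition 5).
- **Is it enough to run maximum likelihood with either link?**
  - No. Its limiting error on a compared pair can be of order $d^{2/3}$ times the optimum, and on evenly sampled graphs it is never worse (Theorem 6).

**Notation.** The letters $c,C$ denote positive numerical constants whose values may change. We write $a\asymp b$ when $cb\le a\le Cb$. For $f\in\mathbb R^d$, we write $\operatorname{osc}f=\max f-\min f$, and $\Pi f$ denotes $f$ minus its mean.

## 2 Problem formulation

### 2.1 Generative models

Let $G$ be a connected graph on $d\ge2$ items. Each edge $e$ is compared $k_e\ge1$ times. Set $n=\sum_ek_e$ and $k_{\min}=\min_ek_e$. Orient the edges arbitrarily, and for $e=(i,j)$ write $\nabla_eu=\langle x_e,u\rangle=u_i-u_j$. The scores lie in
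$$\mathcal W_B=\{w\in\mathbb R^d:\ \|w\|_\infty\le B,\ \langle 1,w\rangle=0\}.$$

All outcomes are independent. On edge $e$, the first item wins with probability $F(\ell_e)$, where $F(t)=1/(1+e^{-t})$. The BTL model asserts that the log-odds satisfy $\ell_e=\nabla_ew$. We measure departures from it by a parameter $\varepsilon$, and assume throughout that $0<\varepsilon\le B\le1$.

A second link can be written as $F\circ\psi$ with $\psi$ odd and increasing. We call $\psi$ a *rival at level $\varepsilon$* if it is 2-Lipschitz on $[-2B,2B]$ and
$$\sup_{|t|\le 2B}|\psi(t)-t|\le\frac\varepsilon4,\qquad |2\psi(B/4)-\psi(B/2)|\ge\kappa\varepsilon,\qquad \kappa=10^{-3}.\tag{1}$$
The second inequality says that the rival is more than a change of scale. Any other positive value of $\kappa$ would affect only constants. Rivals exist at every level, for example $\psi(t)=t+\varepsilon t^3/(32B^3)$.

**The Thurstone rival.** Scaled to have the same slope as $F$ at the origin, the Thurstone link corresponds to
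$$\psi_T(t)=F^{-1}\big(\Phi(\sqrt{\pi/8}\,t)\big)=t+\beta t^3+O(t^5),\qquad\beta=\frac{4-\pi}{48}.\tag{2}$$
We have $8\beta<1/4$ and $6\beta/64>\kappa$. Hence $\psi_T$ is a rival at level $\varepsilon=B^3$ whenever $B$ is below a numerical constant.

Fix any rival $\psi$. We consider three nested models for the pair $(w,\ell)$, each with $w\in\mathcal W_B$.

- **Two-link.** Either $\ell_e=\nabla_ew$ for all $e$, or $\ell_e=\psi(\nabla_ew)$ for all $e$.
- **Mixed.** Each $\ell_e$ lies between $\nabla_ew$ and $\psi(\nabla_ew)$. This arises when the judges of each pair follow the two links in unknown proportions.
- **Arbitrary.** $|\ell_e-\nabla_ew|\le\varepsilon$ for all $e$.

Their minimax risks $\inf_{\hat w}\sup\mathbb E\|\hat w-w\|_2^2$ are denoted by $\mathfrak M_{\rm two}\le\mathfrak M_{\rm mix}\le\mathfrak M_{\rm arb}$.

Some upper bounds assume that
$$k_{\min}\ge C_0\log(B^3/\varepsilon)\tag{3}$$
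for a numerical constant $C_0$. At the Thurstone level $\varepsilon=B^3$ this condition is vacuous, so one comparison per edge suffices. No lower bound uses it.

### 2.2 Flows and Lipschitz functions

The scaled Laplacian of the design is $L=n^{-1}\sum_ek_ex_ex_e^T$. Its second smallest eigenvalue is $\lambda_2(L)$ and its pseudoinverse is $L^\dagger$. We need two further quantities.

A *unit flow* from $s$ to $t$ is a vector $\phi$ indexed by edges such that $\sum_e\phi_e\nabla_eu=u_s-u_t$ for every $u$. Define the *flow cost*
$$\omega(s,t)=\min\Big\{B,\ \min_\phi\Big[\varepsilon\sum_e|\phi_e|+\Big(\sum_e\frac{\phi_e^2}{k_e}\Big)^{1/2}\Big]\Big\},\tag{4}$$
where $\phi$ ranges over unit flows. The first term alone is minimized by a shortest path, and the second by the electrical flow.

Next, define
$$S=\max\{\|f\|_2^2:\ f\in\mathcal W_B,\ |\nabla_ef|\le\varepsilon\text{ for all }e\}.\tag{5}$$
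This quantity does not depend on the counts $k_e$. When $\varepsilon\operatorname{diam}(G)\le B$, it equals $\varepsilon^2d$ times the *spread constant* of Alon et al. (1998), the largest variance of a 1-Lipschitz function on $G$. A two-valued $f$ shows that $S\ge c\varepsilon^2d$ on every graph.

## 3 Bounds on the minimax risk

### 3.1 Minimax rates for a pair of items

**Theorem 1 (Rates for a score difference).** *Fix any design and two items $s,t$.*

*(a) Every estimator $\hat\theta$ satisfies*
$$\sup_{\text{Two-link}}\mathbb E\big(\hat\theta-(w_s-w_t)\big)^2\ge c\,\omega(s,t)^2.$$

*(b) Under (3), there is an estimator $\hat\theta_{st}$ such that*
$$\sup_{\text{Arbitrary}}\mathbb E\big(\hat\theta_{st}-(w_s-w_t)\big)^2\le C\,\omega(s,t)^2.$$

The Two-link model has one bit of uncertainty beyond the scores, while the Arbitrary model has a free parameter on every edge. Nevertheless their risks agree up to constants. The estimator sums estimates of the log-odds along a flow that solves the convex program in (4). The proof is in Appendix A.

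### 3.2 Minimax rates in the squared $\ell_2$-norm

We first identify the error that remains however often the edges are compared.

**Theorem 2 (The error floor).** *For every design:*

*(a) $\mathfrak M_{\rm two}\ge c\,S$.*

*(b) $\displaystyle\mathfrak M_{\rm arb}\le C\Big(1+\frac{\log d}{\varepsilon^2k_{\min}}\Big)S$.*

Thus all three risks are of order $S$ once $k_{\min}\ge\varepsilon^{-2}\log d$. The two hypotheses behind part (a) give identical win probabilities on every edge, so no test of fit separates them. The estimator in part (b) minimizes the largest residual over the edges, and it does not need to know $\varepsilon$. The proof is in Appendix B.

One might expect the risk at smaller sample sizes to be the sum of $S$ and the sampling error $\operatorname{tr}(L^\dagger)/n$. This can fail by a polynomial factor. Take two stars with about $d/2$ leaves each. Join their centers by a path with $q=\lfloor d^{1/3}\rfloor$ edges, and also by a direct edge compared $k_0$ times. Let all other counts tend to infinity, and suppose that $\varepsilon q\le\min\{B,k_0^{-1/2}\}$. Then $\operatorname{tr}(L^\dagger)/n\to0$ and $S\le C\varepsilon^2d$. However, Lemma 8 below, applied to the function that rises by $\varepsilon$ along each path edge and is constant on each star, gives $\mathfrak M_{\rm two}\ge c\varepsilon^2d^{5/3}$. The short route is noisy and the precise route is long.

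The flow cost accounts for this conflict. Define
$$\Omega=\frac1d\sum_{s<t}\omega(s,t)^2 .$$
If $\varepsilon$ is set to zero and the cap $B$ is removed, then $\Omega$ is exactly $\operatorname{tr}(L^\dagger)/n$.

**Theorem 3 (Rates at finite sample sizes).** *For every design:*

*(a) $\mathfrak M_{\rm mix}\ge c\,\Omega/\log^3d$. If the weighted graph is vertex-transitive, then $\mathfrak M_{\rm mix}\ge c\,\Omega/\log^2d$.*

*(b) Under (3), $\mathfrak M_{\rm arb}\le C\,\Omega$.*

The main difficulty is in part (a). Theorem 1 provides a different hard instance for each pair, and these must be combined into one prior whose perturbations neither pile up on an edge nor reveal one another. The proof is in Appendix C.

The vertex-transitive bound cannot be improved. On a bounded-degree Cayley expander with large counts and $\varepsilon\operatorname{diam}(G)\le B$, we have $\Omega\asymp\varepsilon^2d\log^2d$. The risk there is of order $\varepsilon^2d$, as the next section shows.

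## 4 Role of graph topology

For the standard graph families, the logarithmic gap closes once we add a spectral bound, proved in Appendix D.

**Proposition 4.** *Suppose that (3) holds and $n\lambda_2(L)\ge B^{-2}$. Then*
$$c\Big(\frac{\operatorname{tr}(L^\dagger)}n+S\Big)\le\mathfrak M_{\rm two}\le\mathfrak M_{\rm arb}\le C\Big(\frac{\operatorname{tr}(L^\dagger)}n+\frac{\varepsilon^2}{\lambda_2(L)}\Big).$$

Assume in addition that all edges are compared equally often and that $\varepsilon\operatorname{diam}(G)\le B$. All three risks then have the following orders.

| Topology | Minimax risk |
|---|---|
| Complete, complete bipartite, star, expander | $d^2/n+\varepsilon^2d$ |
| Hypercube | $d^2/n+\varepsilon^2d\log d$ |
| Square lattice | $d^2\log d/n+\varepsilon^2d^2$ |
| Path, cycle | $d^3/n+\varepsilon^2d^3$ |
| Barbell | $d^3/n+\varepsilon^2d$ |

In each row the first term is $\operatorname{tr}(L^\dagger)/n$, computed from the spectra listed by Shah et al. (2016, Section 4.1). The second terms are obtained as follows.

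- **Complete, bipartite, star and expander graphs.** Here $1/\lambda_2(L)\asymp d$, which matches $S\ge c\varepsilon^2d$.
- **Hypercube.** Here $1/\lambda_2(L)\asymp d\log d$. The Hamming weight is 1-Lipschitz and has variance of order $\log d$.
- **Square lattice.** Here $1/\lambda_2(L)\asymp d^2$. A coordinate is 1-Lipschitz and has variance of order $d$.
- **Path and cycle.** Here $1/\lambda_2(L)\asymp d^3$. The distance from a fixed item has variance of order $d^2$.
- **Barbell.** Any two items are joined by a path of at most three edges, so $\omega^2\le C(\varepsilon^2+d^2/n)$. Theorem 3(b) then matches the lower bound of Proposition 4.

The path and the barbell have the same order of $\lambda_2(L)$ and of $\operatorname{tr}(L^\dagger)$. Their error floors differ by a factor of order $d^2$.

## 5 Thurstone versus BTL

### 5.1 Opposite rankings from the same probabilities

The disagreement between the two models cannot be removed by rescaling the scores, because it changes the ranking.

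**Proposition 5.** *Consider graphs $G_d$ with integer-valued 1-Lipschitz functions $h_d$. Suppose that for some $s_d\to\infty$, the value of $h_d/s_d$ at a uniformly random item converges in law to a distribution without atoms. Fix $B$ and $\gamma>0$. For all large $d$ there are $w,w'\in\mathcal W_B$ such that:*

*(a) Thurstone with scores $w$ and BTL with scores $w'$ give the same win probability on every edge.*

*(b) The vectors $w$ and $w'$ order at least a fraction $1-\gamma$ of all pairs of items in opposite ways.*

*(c) Both $\|w\|_2^2/d$ and $\|w'\|_2^2/d$ stay bounded away from zero.*

The functions listed in Section 4, shifted by an integer if needed, satisfy the hypothesis for paths, cycles, square lattices and hypercubes. The proof is in Appendix E.

### 5.2 Maximum likelihood under the wrong link

Suppose that every edge of a simple graph is compared $k$ times. As $k\to\infty$, the BTL maximum likelihood estimate converges almost surely to
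$$w^\infty=\arg\min_{\langle1,u\rangle=0}\ \sum_eD_{\rm KL}\big(\mathrm{Ber}(F(\ell_e))\,\big\|\,\mathrm{Ber}(F(\nabla_eu))\big).\tag{6}$$
By Theorem 1, the optimal limiting error on an edge is of order $\varepsilon$.

**Theorem 6 (The price of maximum likelihood).** *Suppose that $\varepsilon d^{2/3}\le cB$.*

*(a) For every simple graph and every instance of the Arbitrary model,*
$$\max_e|\nabla_e(w^\infty-w)|\le C\varepsilon d^{2/3}.$$
*Consequently $\|w^\infty-w\|_2^2\le Cd^{4/3}S$ whenever $\varepsilon\operatorname{diam}(G)\le B$.*

*(b) For infinitely many $d$ there is a simple graph with the following property. For every rival $\psi$, there is $w\in\mathcal W_B$ such that, when $\ell_e=\psi(\nabla_ew)$ for all $e$,*
$$\max_e|\nabla_e(w^\infty-w)|\ge c\,\varepsilon d^{2/3}\qquad\text{and}\qquad\|w^\infty-w\|_2^2\ge\frac{c\,d^{4/3}}{\log^2d}\,S.$$
*The same holds if the likelihood is maximized over $\mathcal W_B$.*

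Maximum likelihood weights the routes between two items by their precision alone. It can therefore prefer a long, heavily sampled route to a direct comparison. The proof is in Appendix F.

## 6 Conclusions

Whether the choice between Thurstone and BTL matters depends on the comparison graph. It matters little when Lipschitz functions on the graph are concentrated, and it can reverse the ranking when they are widely spread. For score differences, and for the error floor, guarding against arbitrary misspecification costs only a constant factor more than guarding against this one choice.

Two gaps remain. We do not have a constant-factor formula for the Euclidean risk on all graphs at all sample sizes: the worst ratio $\Omega/\mathfrak M_{\rm mix}$ lies between orders $\log^2d$ and $\log^3d$. Also, Theorem 3(a) uses mixtures of the two links, and we have not determined $\mathfrak M_{\rm two}$ on general graphs at small sample sizes.

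## Appendix A. Proof of Theorem 1

Throughout the appendices, let
$$D(f)^2=\sum_ek_e\big(|\nabla_ef|-\varepsilon\big)_+^2 .$$
Composing $f$ with a 1-Lipschitz function does not increase $D$. We also use two bounds on the Kullback–Leibler divergence between Bernoulli laws with log-odds $x$ and $x+z$. It is at most $z^2/8$, and it is at least $c\min\{z^2,|z|\}$ when $|x|\le3$.

### A.1 Lower bound

The first lemma extends the example from the introduction to any graph. Put $\eta=2\psi(B/4)-\psi(B/2)$, so that $|\eta|\ge\kappa\varepsilon$.

**Lemma 7 (Staircase).** *There is a function $\chi:\mathbb Z\to\mathbb R$, with $\chi(j+3)=\chi(j)+\eta$ and $|\chi(j+1)-\chi(j)|\le\varepsilon/4$, that has the following property. For every $h\in\mathbb Z^d$ with $\varepsilon\operatorname{osc}h\le2B$, there are $w,w'\in\mathcal W_B$ such that $w'-w=\Pi\chi(h)$ and*
$$\psi(\nabla_ew)=\nabla_ew'\ \text{ if }|\nabla_eh|\le1,\qquad|\psi(\nabla_ew)-\nabla_ew'|\le\tfrac12\varepsilon|\nabla_eh|\ \text{ otherwise.}$$

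*Proof.* Let $(a_j)_{j\in\mathbb Z}$ repeat the values $B/4,B/4,-B/2$. Define $\alpha$ and $\chi$ by $\alpha(0)=\chi(0)=0$ and
$$\alpha(j+1)-\alpha(j)=a_j,\qquad\chi(j+1)-\chi(j)=\psi(a_j)-a_j.$$
The two properties of $\chi$ follow from (1) and the oddness of $\psi$.

Set $w=\Pi\alpha(h)$ and $w'=w+\Pi\chi(h)$. Both $\alpha(h)$ and $\chi(h)$ have oscillation at most $B/2$, so $w,w'\in\mathcal W_B$. On an edge whose endpoints have equal height, both differences vanish. On an edge joining heights $j$ and $j+1$, they are $\pm a_j$ and $\pm\psi(a_j)$ with the same sign. On any other edge,
$$|\psi(\nabla_ew)-\nabla_ew'|\le|\psi(\nabla_ew)-\nabla_ew|+|\nabla_e\chi(h)|\le\tfrac14\varepsilon(1+|\nabla_eh|).\qquad\blacksquare$$

**Lemma 8 (Two links imitate an adversary).** *Let $\operatorname{osc}f\le2B$ and $D(f)\le1$. For every seminorm $N$ and every estimator $\hat w$,*
$$\sup_{\text{Two-link}}\mathbb E\,N(\hat w-w)^2\ge c\,N(\Pi f)^2.$$

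*Proof.* For $U\in[0,3)$, let $h=\lfloor f/(2\varepsilon)+U\rfloor$ coordinatewise. Then $\varepsilon\operatorname{osc}h\le B+\varepsilon\le2B$, so Lemma 7 provides $w$ and $w'$.

The function $y\mapsto\chi(\lfloor y\rfloor)-\eta y/3$ has period 3. If $U$ is uniform, it follows that
$$\mathbb E_U[w'-w]=\frac{\eta}{6\varepsilon}\,\Pi f.$$
By Jensen's inequality we may fix $U$ so that $N(w'-w)\ge(\kappa/6)N(\Pi f)$.

If $|\nabla_eh|\ge2$, then $|\nabla_ef|\ge2\varepsilon(|\nabla_eh|-1)$, and hence
$$\tfrac12\varepsilon|\nabla_eh|\le|\nabla_ef|-\varepsilon.\tag{7}$$
Compare the rival model at $w$ with the BTL model at $w'$. By Lemma 7 and (7), their divergence is at most $D(f)^2/8\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Finally, $N(\hat w-w)^2+N(\hat w-w')^2\ge\frac12N(w-w')^2$, so the average of the two risks is at least $\frac3{16}N(w-w')^2$. $\blacksquare$

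**Lemma 9 (Duality).** *For each pair $s\ne t$ there is $f$ with $D(f)\le1$ and $0=f_t\le f\le f_s=\omega(s,t)$.*

*Proof.* The set $K=\{z:\sum_ek_e(|z_e|-\varepsilon)_+^2\le1\}$ is the sum of the cube $\{\|z\|_\infty\le\varepsilon\}$ and the ellipsoid $\{\sum_ek_ez_e^2\le1\}$. The bracket in (4) therefore equals $\max_{z\in K}\langle\phi,z\rangle$. Since $K$ is compact and convex, the minimax theorem shows that its minimum over unit flows is $\max_{z\in K}\inf_\phi\langle\phi,z\rangle$.

The infimum is $-\infty$ unless $z$ is orthogonal to all circulations, that is, unless $z=\nabla f$ for some $f$. In that case it equals $f_s-f_t$. Take a maximizing $f$, shift it so that $f_t=0$, and clip it to $[0,\omega(s,t)]$. $\blacksquare$

Part (a) follows from Lemma 8 with this $f$ and $N(u)=|u_s-u_t|$.

### A.2 Upper bound

**Lemma 10.** *Under (3), there are independent statistics $Z_e$ such that, throughout the Arbitrary model, $|\mathbb EZ_e-\nabla_ew|\le C\varepsilon$ and $\operatorname{Var}Z_e\le C/k_e$.*

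*Proof.* Fix an edge and code its outcomes as $y_1,\dots,y_k\in\{\pm1\}$. Their mean $x=\tanh(\ell_e/2)$ satisfies $|x|\le\min\{3B/2,\,0.91\}$, and $\ell_e=2\sum_{j\text{ odd}}x^j/j$. Let $P$ be this series truncated at an odd degree $m$. Then
$$|P(x)-\ell_e|\le CB^3(0.91)^{m-1}.$$
If $\log(B^3/\varepsilon)\le1$, take $m=1$. Otherwise let $m-1$ be the least even integer that is at least $11\log(B^3/\varepsilon)$. In both cases the truncation error is at most $C\varepsilon$. In the second case, (3) gives $k\ge1250m$ for a suitable $C_0$.

Obtain $Z_e$ from $P$ by replacing each power $x^j$ with the average of $\prod_{i\in I}y_i$ over all $j$-element sets $I$. Then $\mathbb EZ_e=P(x)$. Expanding in the orthogonal products $\prod_{i\in I}(y_i-x)$ gives
$$\operatorname{Var}Z_e=\sum_{j=1}^m\Big(\frac{P^{(j)}(x)}{j!}\Big)^2\frac{(1-x^2)^j}{\binom kj}.$$
For $m=1$ this is at most $4/k$. In the other case, $|P|\le4$ on the complex disc of radius $0.95$, so Cauchy's estimate gives $|P^{(j)}(x)|/j!\le4\cdot25^j$. Since $\binom kj\ge(k/j)^j$,
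$$\operatorname{Var}Z_e\le16\sum_{j=1}^m\Big(\frac{625j}{k}\Big)^j\le\frac Ck\sum_{j\ge1}j2^{-(j-1)}\le\frac Ck.\qquad\blacksquare$$

Let $\phi$ attain the inner minimum in (4). As an estimate of $w_s-w_t$, the sum $\sum_e\phi_eZ_e$ has bias at most $C\varepsilon\sum_e|\phi_e|$ and variance at most $C\sum_e\phi_e^2/k_e$. Let $\hat\theta_{st}$ be this sum clipped to $[-2B,2B]$. Clipping does not increase the error, and it bounds the error by $4B$. This proves part (b).

## Appendix B. Proof of Theorem 2

**Lower bound.** A maximizer $f$ in (5) has $D(f)=0$ and $\operatorname{osc}f\le2B$. Apply Lemma 8 with the Euclidean norm.

**Upper bound.** Let $\hat\ell_e$ be the empirical log-odds clipped to $[-3,3]$, and let $\xi=\max_e|\hat\ell_e-\ell_e|$. The clipped log-odds is a Lipschitz function of the empirical frequency. Hoeffding's inequality and a union bound therefore give $\mathbb E\xi^2\le C\log d/k_{\min}$.

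Let $\hat w$ minimize $\max_e|\nabla_eu-\hat\ell_e|$ over $u\in\mathcal W_B$. The true $w$ achieves a value of at most $\varepsilon+\xi$, so $|\nabla_e(\hat w-w)|\le2(\varepsilon+\xi)$ on every edge. Thus $\frac{\varepsilon}{2(\varepsilon+\xi)}(\hat w-w)$ is feasible in (5), and
$$\|\hat w-w\|_2^2\le4(1+\xi/\varepsilon)^2S.$$
Taking expectations completes the proof.

## Appendix C. Proof of Theorem 3

### C.1 Upper bound

Set $\hat w_s=d^{-1}\sum_{t\ne s}\hat\theta_{st}$. Since $w_s=d^{-1}\sum_t(w_s-w_t)$, Jensen's inequality and Theorem 1(b) give $\mathbb E\|\hat w-w\|_2^2\le C\Omega$.

### C.2 Lower bound

Call $f$ a *bump* if $0\le f\le B$, $D(f)\le1$, and $f$ is nonzero on at most $d/2$ items. Let $\rho(s)$ be the largest value that a bump can take at $s$.

Take $f$ from Lemma 9 and let $m$ be a median of its coordinates. Both $(f-m)_+$ and $(m-f)_+$ are bumps. Hence $\omega(s,t)\le\rho(s)+\rho(t)$, and so $\Omega\le2\sum_s\rho(s)^2$. List the values of $\rho$ in decreasing order as $\rho_1\ge\dots\ge\rho_d$. Then $\sum_j\rho_j^2\le(1+\log d)\max_jj\rho_j^2$. We obtain $r>0$ and a set $T$ of items such that $\rho\ge r$ on $T$ and
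$$r^2|T|\ge\frac{\Omega}{2(1+\log d)}.\tag{8}$$
In the vertex-transitive case $\rho$ is constant, and we can take $r^2|T|\ge\Omega/2$.

Put $\Lambda=\lceil\log_2d\rceil$ and $\tau=r/\Lambda$. Both claims of part (a) will follow from
$$\mathfrak M_{\rm mix}\ge c\,\tau^2|T|.\tag{9}$$
The next lemma turns the overlapping bumps into disjoint ones.

**Lemma 11.** *There are functions $g_j$, $j\in J$, with values in $[0,\tau/2]$, and sets $P_j$ of items, such that:*

*(i) the supports of the $g_j$ are disjoint and contain at most $d/2$ items in total;*

*(ii) $D(g_j)\le2$ for every $j\in J$;*

*(iii) $g_j=\tau/2$ on $P_j$, and $\sum_{j\in J}|P_j|\ge|T|/12$.*

We first use the lemma to prove (9). If $\tau<4\varepsilon$, then (9) follows from Theorem 2(a) and $S\ge c\varepsilon^2d$. Assume from now on that $\tau\ge4\varepsilon$.

**The scores.** By (1), some $a\in\{B/4,B/2\}$ satisfies $|\psi(a)-a|\ge\kappa\varepsilon/3$. Let $h_j=\lfloor g_j/(2\varepsilon)\rfloor$, let $h=\sum_{j\in J}h_j$, and put $\theta=\kappa/12$. For $\sigma\in\{\pm1\}^J$, define
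$$w^\sigma=\Pi\Big(a\,(h\bmod2)+\theta\varepsilon\sum_{j\in J}\sigma_jh_j\Big).$$
Its oscillation is at most $B/2+\theta\tau/2\le B$, so $w^\sigma\in\mathcal W_B$.

**The log-odds.** There are three kinds of edge.

1. If $\sum_j|\nabla_eh_j|=0$, then $\nabla_ew^\sigma=0$. Set $\ell_e=0$.
2. If $\sum_j|\nabla_eh_j|=1$, then $\nabla_ew^\sigma$ is within $\theta\varepsilon$ of $\pm a$, with a sign that does not depend on $\sigma$. Also $\psi(\nabla_ew^\sigma)$ is within $2\theta\varepsilon$ of $\pm\psi(a)$. Set $\ell_e=\pm(a+\psi(a))/2$ with that sign. Since $2\theta\varepsilon\le|\psi(a)-a|/2$, this value lies between $\nabla_ew^\sigma$ and $\psi(\nabla_ew^\sigma)$.
3. On every other edge, set $\ell_e=\nabla_ew^\sigma$.

Each $\sigma$ thus defines an instance of the Mixed model, and only edges of the third kind carry information about $\sigma$.

**The information.** Flipping $\sigma_j$ changes the log-odds on an edge of the third kind by $2\theta\varepsilon|\nabla_eh_j|$. We claim that on such an edge
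$$\tfrac12\varepsilon|\nabla_eh_j|\le(|\nabla_eg_j|-\varepsilon)_+.$$
For $|\nabla_eh_j|\ge2$, this follows as in (7). If $|\nabla_eh_j|=1$, then $\nabla_eh_i\ne0$ for some $i\ne j$. One endpoint then lies in the support of $g_i$, where $g_j=0$. At the other endpoint $g_j\ge2\varepsilon$, which proves the claim.

Instances that differ in one sign therefore have divergence at most $2\theta^2D(g_j)^2\le1/2$, and total variation distance at most $1/2$. Under the uniform prior on $\sigma$, every estimate of $\sigma_j$ is wrong with probability at least $1/4$.

**The separation.** A vector $v$ supported on at most $d/2$ items satisfies $\|\Pi v\|_2^2\ge\|v\|_2^2/2$, by the Cauchy–Schwarz inequality. Also $h_j\ge\tau/(8\varepsilon)$ on $P_j$. Hence
$$\|w^\sigma-w^{\sigma'}\|_2^2\ge c\,\tau^2\sum_{j:\,\sigma_j\ne\sigma_j'}|P_j|.$$
Given an estimator $\hat w$, let $\hat\sigma$ index the nearest of these vectors. Then $\|\hat w-w^\sigma\|_2\ge\frac12\|w^{\hat\sigma}-w^\sigma\|_2$. Averaging over $\sigma$, as in Assouad's method, gives a risk of at least $c\tau^2\sum_{j\in J}|P_j|$. This proves (9).

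**Proof of Lemma 11.** For each $s\in T$, choose a bump $f^s$ with $f^s\le r$ and $f^s(s)=r$. Define
$$A(s,0)=\{f^s>0\},\qquad A(s,l)=\{f^s\ge l\tau\}\quad(1\le l\le\Lambda).$$

*Step 1: selecting level sets.* We maintain a set $R$ of remaining items, initially $T$. Call a pair $(s,l)$, with $s\in T$, *heavy* if
$$2^l\,|A(s,l)\cap R|\ge d.$$
No pair $(s,0)$ is heavy, while $(s,\Lambda)$ is heavy for every $s\in R$.

While $R$ is nonempty, choose a heavy pair $(s_j,l_j)$ that maximizes $|A(s,l)\cap R|$, breaking ties in favor of smaller $l$. Record $P_j=A(s_j,l_j)\cap R$, and then delete $A(s_j,l_j-1)$ from $R$.

At the time of this choice, $(s_j,l_j-1)$ is not heavy, since otherwise it would have been preferred. The number of deleted items is therefore less than $d/2^{l_j-1}\le2|P_j|$. All of $T$ is eventually deleted, so $\sum_j|P_j|\ge|T|/2$.

A pair that is heavy at some stage was heavy at every earlier stage, with at least as large a count. Hence $|P_1|\ge|P_2|\ge\cdots$.

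*Step 2: making the supports disjoint.* Define
$$u_j=\min\big\{\tau,\ (f^{s_j}-(l_j-1)\tau)_+\big\},\qquad g_j=\Big(\min\big\{u_j-\tfrac\tau2,\ \tfrac\tau2-\max_{i<j}u_i\big\}\Big)_+,$$
where an empty maximum is zero. Then $D(u_j)\le1$, and $u_j$ is supported in $A(s_j,l_j-1)$. On $P_j$ we have $u_j=\tau$ and $u_i=0$ for all $i<j$, so $g_j=\tau/2$ there. Wherever $g_j>0$, we have $u_j>\tau/2$ and $u_i<\tau/2$ for all $i<j$. The supports of the $g_j$ are therefore disjoint, and each has at most $d/2$ items.

*Step 3: controlling $D$.* Each edge meets at most two of these supports, and $|\nabla_eg_j|\le\max_{i\le j}|\nabla_eu_i|$. For every $m$ it follows that
$$\sum_{j\le m}D(g_j)^2\le2\sum_{i\le m}D(u_i)^2\le2m.$$
Because the sizes $|P_j|$ are nonincreasing, summation by parts gives
$$\sum_j|P_j|\,D(g_j)^2\le2\sum_j|P_j|.$$
The indices with $D(g_j)\le2$ thus account for at least half of $\sum_j|P_j|$, and so for at least $|T|/4$.

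*Step 4: limiting the total support.* Place these indices in singleton groups. Merge two groups whenever their supports together have at most $d/2$ items. When no merge is possible, any two groups cover more than $d/2$ items, so at most three groups remain. Let $J$ be the group with the largest value of $\sum|P_j|$. $\blacksquare$

## Appendix D. Proof of Proposition 4

**Upper bound.** Take $\hat w=(nL)^\dagger\sum_ek_eZ_ex_e$, with $Z_e$ from Lemma 10. Its covariance is at most $C(nL)^\dagger$. Its bias is $v=(nL)^\dagger\sum_ek_eb_ex_e$, where $|b_e|\le C\varepsilon$. The vector $\nabla v$ is the orthogonal projection of $b$ onto the space of gradients, in the inner product weighted by $k_e$. Therefore
$$n\lambda_2(L)\|v\|_2^2\le\sum_ek_e(\nabla_ev)^2\le\sum_ek_eb_e^2\le Cn\varepsilon^2.$$

**Lower bound.** The term $S$ comes from Theorem 2(a). For the trace term we use the BTL model with $w=\Pi u$. Give the coordinates of $u$ independent priors with density proportional to $\cos^2(\pi t/B)$ on $[-B/2,B/2]$. The prior information is $(4\pi^2/B^2)I$, and the Fisher information of the data is at most $nL/4$.

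The van Trees inequality (Gill and Levit, 1995) states that the Bayes error matrix of any estimator of $u$ dominates the inverse of the sum of the prior information and the expected Fisher information. Projecting by $\Pi$ and taking the trace gives
$$\mathbb E\|\hat w-w\|_2^2\ge\sum_{i=2}^d\frac1{n\lambda_i(L)/4+4\pi^2/B^2}\ge c\,\frac{\operatorname{tr}(L^\dagger)}n.$$
The last step uses $n\lambda_2(L)\ge B^{-2}$.

## Appendix E. Proof of Proposition 5

Assume that $\gamma<1$ and write $s=s_d$. Choose $K$ so that the limit law gives $(-K,K)$ mass greater than $1-\gamma/4$. Let $h$ be $h_d$ clipped at $\pm\lfloor Ks\rfloor$. Define $a>0$ by $\beta a^3=B/(4Ks)$, so that $a\to0$.

Repeat the construction of Lemma 7 with $\psi=\psi_T$ and the periodic steps $a,\ a,\ -2a+3\beta a^3$. Since $h$ is 1-Lipschitz, $\psi_T(\nabla_ew)=\nabla_ew'$ on every edge. This is claim (a).

Over one period the Thurstone steps sum to $3\beta a^3$. By (2), the BTL steps sum to
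$$3\beta a^3+2\beta a^3-8\beta a^3+O(a^5)=-3\beta a^3+O(a^5).$$
Uniformly over the items, it follows that
$$w=\frac{B}{4Ks}\,\Pi h+O(a),\qquad w'=-\frac{B}{4Ks}\,\Pi h+O(a).$$
Both vectors lie in $\mathcal W_B$ for large $d$. Claim (c) holds because the clipped limit law has positive variance.

The two vectors order items $i$ and $j$ oppositely whenever $|h_i-h_j|/s\ge\sqrt a$ and $d$ is large. The limit law has no atoms, so the fraction of such pairs is at least $(1-\gamma/4)^2-o(1)$. This proves claim (b).

## Appendix F. Proof of Theorem 6

### F.1 Upper bound

The argument resembles the layer counting of Even and Tarjan (1975) for flows in simple graphs. Let $u=w^\infty-w$. Suppose that an edge $e_0$ has $|\nabla_{e_0}u|=\Delta$, and put $\Delta'=\min\{\Delta,1\}$. We may assume that $\Delta'\ge2\varepsilon$.

Fix a level $t$ strictly between the values of $u$ at the endpoints of $e_0$. Orient the edges that cross the cut $\{u>t\}$ outward, so that $\nabla_eu>0$ on each. Summing the stationarity equations of (6) over $\{u>t\}$ gives
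$$\sum_{e\text{ crossing}}\big[F(\nabla_ew+\nabla_eu)-F(\ell_e)\big]=0.$$
Since $\ell_e\le\nabla_ew+\varepsilon$, every term is at least $-\varepsilon/4$, and terms with $\nabla_eu\ge\varepsilon$ are nonnegative. The term for $e_0$ is at least $c\Delta'$. Hence at least $c\Delta'/\varepsilon$ crossing edges have $\nabla_eu<\varepsilon$.

Both endpoints of each such edge have values of $u$ in $(t-\varepsilon,t+\varepsilon)$. The graph is simple, so this window contains at least $c\sqrt{\Delta'/\varepsilon}$ items. We can choose $\lfloor\Delta/(2\varepsilon)\rfloor$ levels with disjoint windows. Therefore $d\ge c(\Delta'/\varepsilon)^{3/2}$, that is, $\Delta'\le C\varepsilon d^{2/3}$. By the hypothesis of the theorem this is less than 1, so $\Delta=\Delta'$.

When $\varepsilon\operatorname{diam}(G)\le B$, the vector $u/(Cd^{2/3})$ is feasible in (5). This gives the Euclidean bound.

### F.2 Lower bound

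**The graph.** Let $q$ be a large power of 2, and let $W=\lceil K\sqrt q\rceil$ for a numerical constant $K\ge1$ chosen below. Take layers $0,\dots,q$ of $W$ items each, so that $d\asymp q^{3/2}$. Join consecutive layers completely, and call these the *ordinary* edges. Mark one item $v_i$ in layer $i$. For $1\le j\le\log_2q$ and $0\le i<q/2^j$, add a *shortcut* from $v_{i2^j}$ to $v_{(i+1)2^j}$.

Every item is adjacent to a marked item. By binary expansion, every marked item reaches $v_0$ in at most $\log_2q$ steps. The diameter is therefore at most $C\log d$, and
$$S\le C\varepsilon^2d\log^2d.\tag{10}$$

**The instance.** Apply Lemma 7 with $h$ equal to the layer index. This is allowed because $\varepsilon q\le\varepsilon d^{2/3}\le B$. Let the data follow the rival model at $w$.

The BTL model at $w'$ fits all ordinary edges exactly. On a shortcut of length $2^j$, its log-odds are off by at most $\varepsilon2^j$. The objective in (6) at $w'$ is thus at most
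$$\sum_{j=1}^{\log_2q}\frac q{2^j}\cdot\frac{(\varepsilon2^j)^2}8\le\frac{\varepsilon^2q^2}4\le1.$$
The objective at $w^\infty$ is no larger. This remains true under the constraint $u\in\mathcal W_B$, because $w'\in\mathcal W_B$.

Put $z=w^\infty-w'$. The lower bound on Bernoulli divergences shows first that $|\nabla_ez|\le C$ on ordinary edges, and then that
$$\sum_{e\text{ ordinary}}(\nabla_ez)^2\le C\varepsilon^2q^2.$$

Any two items are joined by a unit flow on ordinary edges with Euclidean norm at most $2/\sqrt W+\sqrt q/W$. To build it, spread the flow from the first item over an adjacent layer, move it uniformly across the layers, and collect it at the second item. By the Cauchy–Schwarz inequality and $\langle1,z\rangle=0$,
$$\|z\|_\infty\le\operatorname{osc}z\le C\varepsilon q\Big(\frac2{\sqrt W}+\frac1K\Big),$$
where $C$ does not depend on $K$.

On the other hand, Lemma 7 gives $w'-w=\frac\eta3\Pi h+O(\varepsilon)$ uniformly over the items, with $|\eta|\ge\kappa\varepsilon$. This vector has root mean square at least $c\varepsilon q$. It also changes by at least $c\varepsilon q$ across the shortcut from $v_0$ to $v_q$. Neither constant depends on $K$.

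For $K$ and then $q$ sufficiently large, both lower bounds pass to $w^\infty-w=(w'-w)+z$. Since $q\asymp d^{2/3}$, combining them with (10) completes the proof.

## References

- A. Agarwal, S. Agarwal, S. Khanna and P. Patil. Rank aggregation from pairwise comparisons in the presence of adversarial corruptions. *ICML*, 2020.
- N. Alon, R. Boppana and J. Spencer. An asymptotic isoperimetric inequality. *Geometric and Functional Analysis*, 8, 1998.
- R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39, 1952.
- Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
- D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.
- S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing*, 4, 1975.
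- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
- R. Han, Y. Luo and Y. Xu. Bradley–Terry model under general comparison graphs. arXiv:2610.06237, 2026.
- J. M. Hendrickx, A. Olshevsky and V. Saligrama. Graph resistance and learning from pairwise comparisons. *ICML*, 2019. arXiv:1902.00141.
- A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 46, 2018.
- T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46, 1999.
- C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.
- A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright and T. A. Courtade. Worst-case versus average-case design for estimation from partial pairwise comparisons. *Annals of Statistics*, 48, 2020. arXiv:1707.06217.
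- A. Rajkumar and S. Agarwal. A statistical convergence perspective of algorithms for rank aggregation from pairwise data. *ICML*, 2014.
- N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. J. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *Journal of Machine Learning Research*, 17, 2016. arXiv:1505.01462.
- H. Stern. Are all linear paired comparison models empirically equivalent? *Mathematical Social Sciences*, 23, 1992.
- L. L. Thurstone. A law of comparative judgment. *Psychological Review*, 34, 1927.
- Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
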